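# On Tractable Interpolation Equilibria Beyond the First-Order Stationary Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution over strategy profiles is an $\varepsilon$-approximate $\Phi_{\rm int}(\delta)$-equilibrium if no player gains more than $\varepsilon$ by interpolating toward a fixed strategy, with steps of length at most $\delta$. Cai, Daskalakis, Luo, Wei and Zheng showed that gradient descent reaches $\varepsilon=O(\delta^2)$ in smooth non-concave games. They also showed that every larger exponent is NP-hard once a single further deviation is allowed. We ask whether that deviation is needed, and prove that it is.

For interpolation alone, we give polynomial-time uncoupled dynamics that reach $\varepsilon=\tilde O(\mathrm{poly}(d)\,\delta^3)$ in every smooth game, where $d$ is the dimension. The strategy sets may be general convex bodies, and no higher derivatives are assumed. For utilities that are only Lipschitz, the dynamics reach $\varepsilon=\tilde O(\mathrm{poly}(d)\,\delta^2)$ from realized payoffs alone. Both exponents are optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The equilibria are learned at accuracies where checking a given distribution is coNP-hard.

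## 1 Introduction

In concave games, players who minimize external regret approach a coarse correlated equilibrium in polynomial time. Without concavity this fails even for one player, who would have to solve a global optimization problem. The $\Phi$-equilibria of Greenwald and Jafari [GJ03] offer a way forward, since they allow the set $\Phi$ of strategy modifications to be restricted.

Cai, Daskalakis, Luo, Wei and Zheng [CDL+24] pursued this with modifications that move a strategy by at most $\delta$. Their local analogue of coarse correlated equilibrium uses the family $\Phi_{\rm int}(\delta)$ of maps
$$x\mapsto(1-\lambda)x+\lambda y,\qquad y\in\mathcal X,\quad 0\le\lambda\le\delta/D,$$
where $D$ is the diameter of the strategy set $\mathcal X$. Linearizing an $L$-smooth utility costs $L\delta^2/2$, and gradient descent approaches this error. They call $\varepsilon=\Omega(\delta^2)$ the *first-order stationary regime*.

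They also prove that the regime is a computational barrier: error $\mathrm{poly}(d)\,\delta^{2+c}$ is NP-hard for every $c>0$. The smallest family for which they show this is $\Phi_{\rm int^+}(\delta)$, which consists of $\Phi_{\rm int}(\delta)$ and one more map. That map is explicit and does not depend on the NP-hard instance, whose solution is encoded in the target $y$. It therefore looks like a convenience of the proof.

> **Question.** *Does the barrier survive when this one map is removed? If not, what is the true threshold for interpolation?*

| Modifications | Utilities | Previous error | Error achieved here | Hard at |
|---|---|---|---|---|
| $\Phi_{\rm int^+}(\delta)$ | smooth | | | $\delta^2$ [CDL+24] |
| $\Phi_{\rm int}(\delta)$ | smooth | $\delta^2$ [CDL+24] | $\delta^3$ (Theorem 1) | $\delta^3$ (Theorem 2) |
| $\Phi_{\rm int}(\delta)$ | Lipschitz | $\delta$ (trivial) | $\delta^2$ (Theorem 1) | $\delta^2$ (Theorem 2) |

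*Table 1. Our upper bounds hide $\mathrm{poly}(d)$ and logarithmic factors. Hardness bounds hide $1/\mathrm{poly}(d)$ factors.*

### 1.1 Contributions

**Learning beyond the first-order regime.** Removing the extra map gains a full power of $\delta$.

> **Contribution 1:** We give a polynomial-time online algorithm whose average $\Phi_{\rm int}(\delta)$-regret against adversarial $L$-smooth non-concave rewards is $\tilde O(d^6L\delta^3/D)$ after polynomially many rounds (Theorem 1). It sees only the value and the gradient at the point it plays. When all players use it, their empirical play is a $\Phi_{\rm int}(\delta)$-equilibrium with this error.

The regularity assumptions are those of [CDL+24]. In particular, the result covers the polytope and the quadratic utilities of their hardness proof.

**Nonsmooth games.** The same gain is available when utilities have no useful linear approximation, as with ReLU networks.

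> **Contribution 2:** For $G$-Lipschitz rewards the algorithm has average regret $\tilde O(d^6G\delta^2/D)$, and it needs only its realized payoff (Theorem 1).

**Matching hardness.** For $\Phi_{\rm int}(\delta)$ itself, [CDL+24] prove hardness only in the global case $\delta=D$.

> **Contribution 3:** Errors $\delta^3/\mathrm{poly}(d)$ for smooth games and $\delta^2/\mathrm{poly}(d)$ for Lipschitz games are intractable unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even with one player. Verification becomes hard one order earlier (Theorem 2).

This determines the exponent of $\delta$ in the sense of [CDL+24], that is, up to polynomial factors in the dimension. We have not optimized those factors, and our bounds improve on the earlier ones when $\delta/D$ is below roughly $d^{-6}$. Some power of $d$ is unavoidable (Proposition 1). Related work and the origins of our tools are discussed in Appendix A.

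## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_H=(z^\top Hz)^{1/2}$, and $\mathbb B(x,r)$ for a Euclidean ball. For tensors $A,B$ of equal order, $A[B]$ is their inner product, and $A[a,b]=A[a\otimes b]$. The operator $\mathrm{Sym}$ averages a tensor over permutations of its indices. Constants in $O(\cdot)$ are absolute.

**Games and equilibria.** Player $i\in[n]$ has a compact convex strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ of diameter $D_i\ge\delta$, and a utility $u_i$ with values in $[0,1]$. The game is *Lipschitz* if each $u_i$ is $G$-Lipschitz in $x_i$. It is *smooth* if, in addition, $\nabla_{x_i}u_i$ is $L$-Lipschitz in $x_i$. A distribution $\sigma$ is an *$\varepsilon$-approximate $\Phi_{\rm int}(\delta)$-equilibrium* if
$$\mathbb E_{x\sim\sigma}\big[u_i((1-\lambda)x_i+\lambda y,\,x_{-i})-u_i(x)\big]\le\varepsilon$$
for all $i$, all $y\in\mathcal X_i$ and all $\lambda\in[0,\delta/D_i]$.

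**Online learning.** In round $t$ a learner draws $x^t\in\mathcal X$. Simultaneously an adversary, who knows all previous rounds, picks $u^t:\mathcal X\to[0,1]$. The regret is
$$\mathrm{Reg}^T=\max_{\phi\in\Phi_{\rm int}(\delta)}\sum_{t=1}^T\big(u^t(\phi(x^t))-u^t(x^t)\big).$$
If every player has regret at most $\varepsilon T$, then the empirical distribution of play is an $\varepsilon$-approximate equilibrium.

**Computation.** Each strategy set comes with a separation oracle and a known inscribed ball. A lower-dimensional set is treated within its affine hull. We count real arithmetic operations, with eigendecomposition and Gaussian and Poisson sampling as primitives.

**Extensions.** The analysis uses the following theorem. The algorithm does not.

**Fact 1** ([Wel73, LeG09]). *Let $E\subseteq\mathbb R^d$ and $M>0$. Suppose $f:E\to\mathbb R$ and $g:E\to\mathbb R^d$ satisfy, for all $x,y\in E$,*
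$$f(y)-f(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g(x)-g(y)\|^2 .$$
*Then $f$ extends to a function on $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $g$ on $E$.*

For an $L$-smooth function on a convex set, the left side is at most $\frac L4\|x-y\|^2$. Such a function therefore has a $2L$-smooth extension to $\mathbb R^d$.

## 3 Tractable $\Phi_{\rm int}$-Equilibrium via Moment Matching

In this section we translate and rescale so that $\mathcal X$ has diameter $1$ and contains $\mathbb B(0,r)$. Then $\delta\le1$, and the modifications are
$$\phi_{\theta,y}(x)=x+\theta\delta(y-x),\qquad(\theta,y)\in[0,1]\times\mathcal X .$$
We treat two cases together.

- **Smooth case.** The rewards are $G$-Lipschitz and $L$-smooth. The learner observes $u^t(x^t)$ and $\nabla u^t(x^t)$.
- **Lipschitz case.** The rewards are $G$-Lipschitz. The learner observes $u^t(x^t)$, and we *define* $L=G/\delta$.

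Let $R=\max\{2,d,G,L,1/L,1/\delta\}$.

**Theorem 1.** *In both cases, Algorithm 1 guarantees with probability at least $1-\beta$ that*
$$\mathrm{Reg}^T\le O(d^6L\delta^3\log R)\cdot T+\mathrm{poly}(R,1/r)\sqrt{T\log(2T/\beta)} .$$
*Each round takes $\mathrm{poly}(d,\log(RT/r))$ operations and oracle calls.*

Rescaling a set of diameter $D$ replaces $(G,L,\delta,r)$ by $(GD,LD^2,\delta/D,r/D)$. A union bound over the players gives the following.

**Corollary 1.** *Suppose all players run Algorithm 1. After a number of rounds polynomial in their rescaled parameters $R_i,1/r_i$ and in $\log(n/\beta)$, the empirical distribution of play is, with probability at least $1-\beta$, an $\varepsilon$-approximate $\Phi_{\rm int}(\delta)$-equilibrium. Here*
$$\varepsilon=\tilde O\big(\max_i d_i^6L\delta^3/D_i\big)\ \text{ in smooth games},\qquad \varepsilon=\tilde O\big(\max_i d_i^6G\delta^2/D_i\big)\ \text{ in Lipschitz games}.$$

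**High-level ideas.** The usual template [SL07, GGM08] learns a distribution over modifications and plays a stationary distribution of the resulting Markov chain. The first step appears impossible here, because finding a good target $y$ is NP-hard at our accuracy.

However, the stationary law of $x\mapsto(1-\delta)x+\delta Y$ is a weighted average of about $1/\delta$ independent copies of $Y$. This is the *core* of Bubeck, Eldan and Lee [BEL17], and it is governed mainly by the low moments of $Y$. We therefore learn three moments in a convex relaxation and build the distribution of play directly from them. No random target with these moments has to exist.

Two difficulties remain.

- Near the boundary there may be no room for the required covariance. We randomize only in directions where there is room, and charge the other directions to an affine bonus.
- The rewards have no third or fourth derivatives. Our own randomization supplies them. It smooths little in directions of small variance, but these are exactly the directions to which the relaxation gives little weight.

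### 3.1 Ingredients

**The relaxation.** Let $\zeta=R^{-4}$ and $\mathcal X'=(1-\zeta)\mathcal X$. Every $m\in\mathcal X'$ satisfies $\mathbb B(m,\zeta r)\subseteq\mathcal X$. Let $\mathcal P$ be the span of the monomials $\theta^jy^\alpha$ with $j\in\{0,1,2\}$ and $|\alpha|\le j+1$. Let $\mathcal K$ be the set of linear functionals $\tilde{\mathbb E}$ on $\mathcal P$ that satisfy the following for every $\mu\in\{1\pm\theta,\,1\pm\theta y_1,\dots,1\pm\theta y_d\}$:

- **(K1)** $\tilde{\mathbb E}1=1$, and $|\tilde{\mathbb E}[\theta^jy^\alpha]|\le1$ for every monomial of $\mathcal P$.
- **(K2)** $\tilde{\mathbb E}[\theta\mu\,a(y)^2]\ge0$ for every affine $a$.
- **(K3)** $\tilde{\mathbb E}[\mu\,a(y)]\ge0$ for every affine $a$ that is nonnegative on $\mathcal X'$.

We identify $\tilde{\mathbb E}$ with its values on the $O(d^3)$ nonconstant monomials. The set $\mathcal K$ is convex and contains evaluation at every point of $[0,1]\times\mathcal X'$. Averaging (K3) over $\mu=1\pm\theta$ shows that $\tilde{\mathbb E}y\in\mathcal X'$.

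**Local geometry.** The next lemma measures the room around a point. We prove it in Appendix B by ellipsoidal rounding.

**Lemma 1.** *Given $m$ with $\mathbb B(m,r_0)\subseteq\mathcal X$, one can compute in time $\mathrm{poly}(d,\log(1/r_0))$ a matrix $H\succ0$ and an affine function $\ell$ such that:*

1. *$m+z\in\mathcal X$ whenever $\|z\|_H\le1$;*
2. *$\|y-m\|_H\le\ell(y)$ for all $y\in\mathcal X$, and $\ell(m)\le4d^{3/2}$.*

**Sampling.** We match a covariance and a third moment using a Gaussian and short Poisson jumps.

**Lemma 2.** *Let $C\succ0$ act on a space of dimension at most $d$, with orthonormal eigenvectors $f_i$ and eigenvalues $s_i^2$. Let $\kappa$ be a symmetric 3-tensor whose entries in this basis satisfy $|\kappa_{ijk}|\le As_is_j$ for all $i,j,k$. Then one can compute at most $4d^3$ vectors $z_\alpha$ and rates $\nu_\alpha\ge0$ with*
$$\|z_\alpha\|\le3Ad^2,\qquad\sum_\alpha\nu_\alpha z_\alpha z_\alpha^\top\preceq C/2,\qquad\sum_\alpha\nu_\alpha z_\alpha^{\otimes3}=\kappa .$$

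*Proof.* Take an ordered triple $(i,j,k)$ with $\kappa_{ijk}\ne0$; indices may repeat. Put
$$s=\max\{s_i,s_j,s_k\},\qquad a=Ad^2/s,\qquad\nu=\frac{|\kappa_{ijk}|}{6a^3s_is_js_k}.$$
Give rate $\nu/4$ to each of the four vectors $a(\epsilon_1s_if_i+\epsilon_2s_jf_j+\epsilon_3s_kf_k)$ whose signs satisfy $\epsilon_1\epsilon_2\epsilon_3=\operatorname{sign}\kappa_{ijk}$. Each has norm at most $3Ad^2$.

Over these four patterns the signs are unbiased and pairwise independent. The triple therefore contributes $\kappa_{ijk}\,\mathrm{Sym}(f_i\otimes f_j\otimes f_k)$ to the third moment, and these contributions sum to $\kappa$. Its contribution to the second moment is
$$\nu a^2\big(s_i^2f_if_i^\top+s_j^2f_jf_j^\top+s_k^2f_kf_k^\top\big).$$
By symmetry of $\kappa$ we have $|\kappa_{ijk}|\le As_is_js_k/s$, so $\nu a^2\le1/(6d^2)$. Each index occupies at most $3d^2$ positions among all triples, which gives the bound $C/2$. ∎

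With this data, set $S=C-\sum_\alpha\nu_\alpha z_\alpha z_\alpha^\top\succeq C/2$ and
$$W=N+\sum_\alpha(n_\alpha-\nu_\alpha)z_\alpha,\qquad N\sim\mathcal N(0,S),\quad n_\alpha\sim\mathrm{Poisson}(\nu_\alpha),\tag{1}$$
with all variables independent. Then $W$ has mean zero and covariance $C$. Combine Gaussian integration by parts with the Poisson identity $\mathbb E[(n-\nu)g(n)]=\nu\,\mathbb E[g(n+1)-g(n)]$. For every smooth $F$ with bounded Hessian, this gives
$$\mathbb E\langle\nabla F(W),W\rangle=\mathbb E\,\nabla^2F(W)[S]+\sum_\alpha\nu_\alpha\,\mathbb E\langle\nabla F(W+z_\alpha)-\nabla F(W),z_\alpha\rangle .\tag{2}$$

### 3.2 The Algorithm

Let $\omega=c_0d^3\delta\log R$, where $c_0$ is a sufficiently large absolute constant.

**Algorithm 1.** Initialize $\tilde{\mathbb E}\in\mathcal K$ as evaluation at $(0,0)$. In each round, do the following.

1. **Split the directions.** Let $m=\tilde{\mathbb E}y$, and compute $H,\ell$ by Lemma 1 with $r_0=\zeta r$. Let $e_i$ be orthonormal eigenvectors of $H$, with eigenvalues $w_i^{-2}$. Let $\mathcal V=\mathrm{span}\{e_i:w_i\ge\omega\}$, with orthogonal projection $P$. Define the affine functions of $y$
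$$h=y-m,\qquad h_\parallel=Ph,\qquad h_\perp=h-h_\parallel .$$

2. **Compute the moments.** As tensors on $\mathcal V$, let
$$b=\tilde{\mathbb E}[\theta h_\parallel],\qquad\Sigma=\tilde{\mathbb E}[\theta h_\parallel^{\otimes2}],\qquad\Xi=\tilde{\mathbb E}[\theta^2h_\parallel^{\otimes3}],$$
$$C=\tfrac\delta2\Sigma+\delta^2P,\qquad\kappa=\tfrac{\delta^2}3\Xi-2\delta\,\mathrm{Sym}(C\otimes b).\tag{3}$$
For $z\in\mathcal V$ write $\|z\|_*^2=z^\top C^{-1}z$.

3. **Play.** Draw $W\in\mathcal V$ from (1), using Lemma 2 with $A=6\sqrt d\,\delta$. Draw an independent standard Gaussian $Z\in\mathcal V$, and put $x=m+W+\delta Z$. Let $\mathcal E$ be the event that $x\in\mathcal X$ and $\|Z\|\le\omega/\delta$. Play $\hat x=x$ on $\mathcal E$, and $\hat x=m$ otherwise.

4. **Estimate.** Let $u$ be the reward of this round. On $\mathcal E$, set $\hat\Gamma_j=\delta^{-j}u(x)\,\mathrm{He}_j(Z)$ for $j=1,2,3$, where
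$$\mathrm{He}_1=Z,\qquad\mathrm{He}_2=Z^{\otimes2}-P,\qquad\mathrm{He}_3=Z^{\otimes3}-3\,\mathrm{Sym}(P\otimes Z).$$
Also set $\hat\gamma=\nabla u(x)$ in the smooth case and $\hat\gamma=0$ in the Lipschitz case. Off $\mathcal E$, set all four estimates to zero. Form the polynomial
$$\begin{aligned}\hat q(\theta,y)={}&\langle\hat\gamma,h_\perp\rangle+\hat\Gamma_1[h_\parallel]+\tfrac{\theta\delta}2\hat\Gamma_2[h_\parallel^{\otimes2}]+\tfrac{\theta^2\delta^2}6\hat\Gamma_3[h_\parallel^{\otimes3}]-\theta\delta\,\hat\Gamma_3[C\otimes h_\parallel]\\&+L\delta^3\theta\|h_\parallel\|_*^2+8dL\delta\omega\,\ell(y).\end{aligned}\tag{4}$$

5. **Update.** Note that $\hat q\in\mathcal P$. Take one step of projected gradient ascent over $\mathcal K$ on the linear reward $\tilde{\mathbb E}\mapsto\tilde{\mathbb E}\hat q$. The step size is fixed at the end of Section 3.3.

If $\mathcal V=\{0\}$, all tensors on $\mathcal V$ are zero and the algorithm plays $m$.

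### 3.3 Proof of Theorem 1

We first check that Step 3 is well defined and that $\mathcal E$ rarely fails.

**Lemma 3.** *For every $\tilde{\mathbb E}\in\mathcal K$:*

1. *$\delta^2P\preceq C\preceq2\sqrt d\,\delta P$.*
2. *The pair $(C,\kappa)$ satisfies the hypothesis of Lemma 2 with $A=6\sqrt d\,\delta$. Hence all jumps have norm at most $J:=18d^{5/2}\delta$.*
3. *$\Pr[\mathcal E^c]\le4dR^{-c_0/24}$, and every moment of $\|W\|$ of fixed order is at most $\mathrm{poly}(d)$.*

*Proof.* Averaging (K2) over $\mu=1\pm\theta$ shows that $(a,a')\mapsto\tilde{\mathbb E}[\theta aa']$ is positive semidefinite on affine functions. Thus $\Sigma\succeq0$. Cauchy–Schwarz and $\tilde{\mathbb E}\theta\le1$ give $b[e]^2\le\Sigma[e,e]$.

Let $e\in\mathcal V$ be a unit vector. The polynomial $\theta\langle e,h\rangle$ is a combination of $\theta,\theta y_1,\dots,\theta y_d$ whose coefficients have total absolute value at most $2\sqrt d$. So (K2) and (K3) give
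$$\big|\tilde{\mathbb E}[\theta^2\langle e,h\rangle a^2]\big|\le2\sqrt d\;\tilde{\mathbb E}[\theta a^2]\quad\text{for affine }a,\tag{5}$$
$$\big|\tilde{\mathbb E}[\theta\langle e,h\rangle a]\big|\le2\sqrt d\;a(m)\quad\text{for affine }a\ge0\text{ on }\mathcal X'.\tag{6}$$
If $|\langle e,h\rangle|\le a$ on $\mathcal X'$, then applying (6) to $a\pm\langle e,h\rangle$ and subtracting yields $\Sigma[e,e]\le2\sqrt d\,a(m)$. We may always take $a=1$. For $e=e_i$, Lemma 1 allows $a=w_i\ell$. Hence
$$\Sigma[e,e]\le2\sqrt d,\qquad\Sigma[e_i,e_i]\le8d^2w_i\quad(e_i\in\mathcal V).\tag{7}$$
The first bound proves item 1.

For item 2, work in an eigenbasis of $C$, where $\Sigma_{ii}\le2s_i^2/\delta$. Polarizing (5) gives
$$|\Xi_{ijk}|\le2\sqrt{d\,\Sigma_{ii}\Sigma_{jj}}\le4\sqrt d\,s_is_j/\delta .$$
Each of the three terms averaged in $\mathrm{Sym}(C\otimes b)_{ijk}$ has absolute value at most $s_is_js_k\sqrt{2/\delta}\le2d^{1/4}s_is_j$. Therefore
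$$|\kappa_{ijk}|\le\big(\tfrac43\sqrt d+4d^{1/4}\big)\delta s_is_j\le As_is_j .$$

For item 3, Lemma 1 shows that $x\in\mathcal X$ whenever $|\langle e_i,x-m\rangle|\le w_i/\sqrt d$ for all $e_i\in\mathcal V$. The variable $\langle e_i,x-m\rangle$ is a Gaussian plus compensated Poisson jumps of size at most $J$. By (7) and $w_i\ge\omega\ge\delta$, its variance is at most $V=6d^2\delta w_i$. Bernstein's inequality bounds its two-sided tail at $s$ by $2\exp(-s^2/(2V+2Js/3))$. At $s=w_i/\sqrt d$ this equals
$$2\exp\big(-w_i/(24d^3\delta)\big)\le2R^{-c_0/24}.$$
Each coordinate of $Z$ exceeds $\omega/(\delta\sqrt d)$ in absolute value with at most the same probability. A union bound gives the first claim. Bernstein's inequality with items 1 and 2 also gives the moment bound. ∎

The main step is to show that $\hat q$ bounds the gain of every modification.

**Lemma 4 (Key Inequality).** *Fix $\tilde{\mathbb E}\in\mathcal K$ and a reward $u$. For all $\theta\in(0,1]$ and $y\in\mathcal X$,*
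$$\frac1{\theta\delta}\,\mathbb E\big[u(\phi_{\theta,y}(\hat x))-u(\hat x)\big]\le\mathbb E\big[\hat q(\theta,y)-\tilde{\mathbb E}\hat q\big]+O(d^6L\delta^2\log R).$$

*Proof.* Extend $u$ to $\mathbb R^d$. In the smooth case use a $2L$-smooth extension from Fact 1. In the Lipschitz case compose $u$ with the projection onto $\mathcal X$. Put $\tau=\theta\delta$. We first bound the gain of the untruncated point,
$$\Delta:=\tau^{-1}\,\mathbb E\big[u(\phi_{\theta,y}(x))-u(x)\big].$$

For $z\in\mathcal V$, define
$$v(z)=\mathbb E\,u(m+z+\delta Z),\qquad\Gamma(z)=\mathbb E\,v(W+z),\qquad\Lambda(z)=\mathbb E\langle\nabla v(W+z),W\rangle .$$
In both cases $\|\nabla^2v\|\le2L$. In the Lipschitz case this holds because one derivative is bounded by $G$, and the other can be moved onto the Gaussian density at a cost of $1/\delta$.

Let $\Gamma_j=\nabla^j\Gamma(0)$. Gaussian integration by parts gives $\Gamma_j=\delta^{-j}\mathbb E[u(x)\mathrm{He}_j(Z)]$. Let $\gamma=\mathbb E\nabla u(x)$ in the smooth case and $\gamma=0$ in the Lipschitz case. Let $q$ be the polynomial (4) with $(\gamma,\Gamma_j)$ in place of $(\hat\gamma,\hat\Gamma_j)$.

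**I: Removing the narrow directions.** Put $a=m+(1-\tau)W+\tau h_\parallel$, so that
$$\phi_{\theta,y}(x)=a+\delta Z+\tau(h_\perp-\delta Z).$$
We claim that
$$\tau^{-1}\mathbb E\big[u(\phi_{\theta,y}(x))-u(a+\delta Z)\big]\le\langle\gamma,h_\perp\rangle+8dL\delta\|h_\perp\|+4dL\delta^2.\tag{8}$$
In the Lipschitz case the left side is at most $G(\|h_\perp\|+\delta\sqrt d)$, and $G=L\delta$.

In the smooth case, integrate $\nabla u$ along the segment from $a+\delta Z$ to $\phi_{\theta,y}(x)$. Every point of the segment is within $\delta(1+\|W\|+\|Z\|)$ of $x$ and within $\delta(1+\|Z\|)$ of $a$. So the difference quotient in (8) is at most
$$\langle\nabla u(x),h_\perp\rangle+2L\delta(1+\|W\|+\|Z\|)\|h_\perp\|-\delta\langle\nabla u(a),Z\rangle+2L\delta^2(1+\|Z\|)\|Z\| .$$
The third term has mean zero because $a$ is independent of $Z$. Now (8) follows from $\mathbb E\|Z\|^2\le d$ and $\mathbb E\|W\|^2=\operatorname{tr}C\le2d^{3/2}\delta$.

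By the definition of $\mathcal V$ and Lemma 1, $\|h_\perp\|\le\omega\|h\|_H\le\omega\ell(y)$. Smoothness of $v$ gives
$$\mathbb E\,u(a+\delta Z)=\mathbb E\,v(W+\tau h_\parallel-\tau W)\le\Gamma(\tau h_\parallel)-\tau\Lambda(\tau h_\parallel)+L\tau^2\operatorname{tr}C .$$
Since $\mathbb Eu(x)=\Gamma(0)$, we obtain
$$\Delta\le\frac{\Gamma(\tau h_\parallel)-\Gamma(0)}\tau-\Lambda(\tau h_\parallel)+\langle\gamma,h_\perp\rangle+8dL\delta\omega\,\ell(y)+O(d^{3/2}L\delta^2).\tag{9}$$

**II: Expanding the gain.** To bound a fourth derivative of $\Gamma$, put two derivatives on $v$ and two on the density of $N$ in (1). For $z,e,e',c\in\mathcal V$,
$$\nabla^4\Gamma(z)[e,e',c,c]=\mathbb E\Big[\nabla^2v(W+z)[e,e']\,\big(\langle S^{-1}c,N\rangle^2-c^\top S^{-1}c\big)\Big].$$
Since $S^{-1}\preceq2C^{-1}$, this gives
$$\big|\nabla^4\Gamma(z)[e,e',c,c]\big|\le8L\,\|e\|\,\|e'\|\,\|c\|_*^2 .\tag{10}$$
Taylor's theorem, with $\|h_\parallel\|\le1$ and $\tau^3\le\delta^3\theta$, now yields
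$$\frac{\Gamma(\tau h_\parallel)-\Gamma(0)}\tau\le\Gamma_1[h_\parallel]+\frac\tau2\Gamma_2[h_\parallel^{\otimes2}]+\frac{\tau^2}6\Gamma_3[h_\parallel^{\otimes3}]+L\delta^3\theta\|h_\parallel\|_*^2 .\tag{11}$$

**III: Expanding the contraction term.** Let $\|z\|\le\delta$. Identity (2), applied to $v(\cdot+z)$, reads
$$\Lambda(z)=\nabla^2\Gamma(z)[S]+\sum_\alpha\nu_\alpha\langle\nabla\Gamma(z+z_\alpha)-\nabla\Gamma(z),z_\alpha\rangle .$$
Expand each inner product around $z$, and then replace $\nabla^3\Gamma(z)$ by $\Gamma_3$. By (10) and $\delta\le J$,
$$\langle\nabla\Gamma(z+z_\alpha)-\nabla\Gamma(z),z_\alpha\rangle=\nabla^2\Gamma(z)[z_\alpha^{\otimes2}]+\tfrac12\Gamma_3[z_\alpha^{\otimes3}]\pm O(LJ^2\|z_\alpha\|_*^2).$$
Lemma 2 gives $\sum_\alpha\nu_\alpha\|z_\alpha\|_*^2\le d/2$. Hence
$$\Lambda(z)=\nabla^2\Gamma(z)[C]+\tfrac12\Gamma_3[\kappa]\pm O(dLJ^2).$$
The matrix $C$ is a sum of at most $d$ terms $cc^\top$ with $\|c\|_*=1$. One more use of (10) therefore gives
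$$\Lambda(z)=\Gamma_2[C]+\Gamma_3[C\otimes z]+\tfrac12\Gamma_3[\kappa]\pm O(d^6L\delta^2).\tag{12}$$
Substituting (11) and (12) into (9), we get
$$\Delta\le q(\theta,y)-\Gamma_2[C]-\tfrac12\Gamma_3[\kappa]+O(d^6L\delta^2).\tag{13}$$

**IV: Matching the moments.** Since $\tilde{\mathbb E}h=0$,
$$\tilde{\mathbb E}q=\tfrac\delta2\Gamma_2[\Sigma]+\tfrac{\delta^2}6\Gamma_3[\Xi]-\delta\,\Gamma_3[C\otimes b]+L\delta^3\operatorname{tr}(C^{-1}\Sigma)+8dL\delta\omega\,\ell(m).$$
By (3), the first three terms sum to $\Gamma_2[C]+\frac12\Gamma_3[\kappa]-\delta^2\operatorname{tr}\Gamma_2$. We also have
$$|\operatorname{tr}\Gamma_2|\le2dL,\qquad\operatorname{tr}(C^{-1}\Sigma)\le2d/\delta,\qquad\ell(m)\le4d^{3/2}.$$
So $\tilde{\mathbb E}q\le\Gamma_2[C]+\frac12\Gamma_3[\kappa]+O(d^{11/2}L\delta^2\log R)$. Together with (13), this gives
$$\Delta\le q(\theta,y)-\tilde{\mathbb E}q+O(d^6L\delta^2\log R).\tag{14}$$

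**V: Truncation.** On $\mathcal E$ we have $\hat x=x$, and $\hat\gamma,\hat\Gamma_j$ equal the random variables whose means are $\gamma,\Gamma_j$. These random variables, and the gains at $x$ and $\hat x$ divided by $\tau$, are bounded in norm by $\mathrm{poly}(R)(1+\|W\|+\|Z\|)^5$.

By Cauchy–Schwarz and Lemma 3, the left side of the lemma differs from $\Delta$ by at most $\mathrm{poly}(R)\Pr[\mathcal E^c]^{1/2}$. The same bound holds for the $\ell_1$-norm of the coefficients of $\mathbb E\hat q-q$. By (K1), that norm controls both the value at $(\theta,y)$ and the value under $\tilde{\mathbb E}$. The last two terms of (4) cancel in $\mathbb E\hat q-q$, so the factor $\mathrm{poly}(R)$ does not depend on $c_0$. For large $c_0$ these errors are at most $R^{-3}\le L\delta^2$, and (14) gives the lemma. ∎

**Completing the proof.** Let $\tilde{\mathbb E}^t$ and $\hat q^t$ denote the objects of round $t$. Since $\ell\ge0$ on $\mathbb B(m,\zeta r)$, we have $\|\nabla\ell\|\le4d^{3/2}/(\zeta r)$. Together with Lemma 3 and the definition of $\mathcal E$, this shows that the coefficients of $\hat q^t$ always have $\ell_1$-norm at most some $B_q=\mathrm{poly}(R)/r$.

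The set $\mathcal K$ has diameter $\mathrm{poly}(d)$ and contains the evaluations. Online gradient ascent [Zin03] with step size $1/(B_q\sqrt T)$ therefore ensures
$$\sum_{t=1}^T\big(\hat q^t(\theta,y)-\tilde{\mathbb E}^t\hat q^t\big)\le\mathrm{poly}(R,1/r)\sqrt T\qquad\text{for all }(\theta,y)\in[0,1]\times\mathcal X'.\tag{15}$$
Appendix B shows how to carry out the projections in the stated time.

Fix a $(1/T)$-net of $(0,1]\times\mathcal X'$ with $O(T)^{d+1}$ points. For each net point, consider the variables
$$\frac{u^t(\phi_{\theta,y}(x^t))-u^t(x^t)}{\theta\delta}-\big(\hat q^t(\theta,y)-\tilde{\mathbb E}^t\hat q^t\big).$$
They are bounded in absolute value by $G+2B_q$. By Lemma 4, their mean given the past and $u^t$ is at most $O(d^6L\delta^2\log R)$. Apply the Azuma–Hoeffding inequality with a union bound over the net, add (15), and multiply by $\theta\delta\le\delta$. This proves the regret bound on the net.

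Passing from the net to $[0,1]\times\mathcal X'$ costs $O(G)$ in total. Replacing $y\in\mathcal X$ by $(1-\zeta)y$ costs at most $G\delta\zeta\le L\delta^3$ per round. Theorem 1 follows. ∎

## 4 Hardness Beyond the Next Order

### 4.1 The Exponents Are Optimal

Let $\mathcal X=\{x\in\mathbb R^d_+:\|x\|_1\le1\}$ with $d\ge2$. This set has diameter $\sqrt2$ and contains a ball of radius $1/(2d)$, so Corollary 1 applies to it. We use the Motzkin–Straus construction of [CDL+24, Section 5], together with a 1-homogeneous variant.

**Hard functions.** Take a graph on $d$ vertices with adjacency matrix $A$ and clique number $k^*$, and an integer $2\le k\le d$. Deciding whether $k^*\ge k$ is NP-hard. The Motzkin–Straus theorem [MS65] states that the maximum of $z^\top Az$ over the probability simplex is $1-1/k^*$. Put
$$B=A-\Big(1-\frac1{2k}-\frac1{2(k-1)}\Big)\mathbf 1\mathbf 1^\top,\qquad g=\frac1{2d^2}.$$
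The entries of $B$ lie in $[-1,1]$. The maximum of $z^\top Bz$ over the simplex is at least $g$ if $k^*\ge k$, and at most $-g$ otherwise. For $p\in\{1,2\}$, let
$$f_p(x)=\frac{x^\top Bx}{\|x\|_1^{2-p}},\qquad f_p(0)=0,\qquad u_p=\frac{1+f_p}2\in[0,1].$$
Away from $0$, every partial derivative of $f_p$ is at most $3$ in absolute value. Thus $u_p$ is $2\sqrt d$-Lipschitz. The function $u_2$ is quadratic and $d$-smooth.

**Theorem 2.** *Let $p\in\{1,2\}$, and let $\delta=\delta(d)\in(0,1]$ be efficiently computable with $1/\delta\le\mathrm{poly}(d)$. Consider the one-player games $(\mathcal X,u_p)$.*

1. *Let $\varepsilon=(\delta/(50d^2))^{p+1}$. Suppose a randomized polynomial-time algorithm outputs, with probability at least $2/3$, an $\varepsilon$-approximate $\Phi_{\rm int}(\delta)$-equilibrium, either explicitly or as a polynomial-time sampler. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
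2. *It is NP-hard to distinguish the case where the point mass at $0$ is an exact $\Phi_{\rm int}(\delta)$-equilibrium from the case where it is not even a $\delta^p/(10d^2)$-approximate one.*

Taking $\delta$ to be a small inverse polynomial shows that error $\mathrm{poly}(d,G,L)\,\delta^{p+1+c}$ is intractable for every $c>0$.

*Proof.* Let $\lambda=\delta/\sqrt2$, and let $\sigma$ be an $\varepsilon$-approximate equilibrium. Then no modification raises the mean of $f_p$ by more than
$$2\varepsilon\le\lambda g(\lambda g/16)^p\le\lambda^pg/2 .$$

**When $k^*<k$.** Here $f_p(x)\le-g\|x\|_1^p$. Interpolating toward $0$ gains
$$\big(1-(1-\lambda)^p\big)\big(-f_p(x)\big)\ge\lambda g\|x\|_1^p .$$
By Jensen's inequality, $\mathbb E_\sigma\|x\|_1\le\lambda g/16$.

**When $k^*\ge k$.** Let $z$ be a point of the simplex with $z^\top Bz\ge g$. For every $x\in\mathcal X$,
$$f_p((1-\lambda)x+\lambda z)-f_p(x)\ge\lambda^pg-4\lambda^{p-1}\|x\|_1 .\tag{16}$$
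For $p=1$, this holds because $f_1$ is $3$-Lipschitz in the $\ell_1$-norm, $f_1(\lambda z)\ge\lambda g$, and $|f_1(x)|\le\|x\|_1$. For $p=2$, the left side equals
$$\lambda^2z^\top Bz+2\lambda(1-\lambda)x^\top Bz-(2\lambda-\lambda^2)x^\top Bx,$$
and each of the last two terms has absolute value at most $2\lambda\|x\|_1$. Taking means in (16) gives $\mathbb E_\sigma\|x\|_1\ge\lambda g/8$.

Polynomially many samples from $\sigma$ separate the two cases, which proves item 1. For item 2, note that $0$ is a global maximizer when $k^*<k$. When $k^*\ge k$, (16) at $x=0$ gives a utility gain of at least $\lambda^pg/2\ge\delta^p/(8d^2)$. ∎

**Remark 1.** The proximal family $\Phi_{\rm prox}(\delta)\supseteq\Phi_{\rm int}(\delta)$ of [CDL+24] does not gain an order. It contains the map $x\mapsto(1-a/\|x\|)_+\,x$, which is the proximal operator of $a\|\cdot\|$ for $a\le\delta$, and this can replace their extra deviation. When $k^*<k$, the map never lowers $f_2$, and it gains at least $ag\|x\|_1$ wherever $\|x\|>a$. Hence $\mathbb E_\sigma\|x\|_1\le a\sqrt d+2\varepsilon/(ag)$. With $a=\lambda g/(32\sqrt d)$, the proof above gives hardness at $\varepsilon=a\lambda g^2/64=\delta^2/\mathrm{poly}(d)$.

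### 4.2 A Dimension Factor Is Necessary

**Proposition 1.** *Let $\mathcal X=\mathbb B(0,1)\subset\mathbb R^d$, $\delta\in(0,1]$ and $\varepsilon<\delta^2/64$. Suppose an algorithm finds, with probability at least $1/2$, an $\varepsilon$-approximate $\Phi_{\rm int}(\delta)$-equilibrium of every $1$-Lipschitz, $1$-smooth one-player game on $\mathcal X$. Then it makes at least $\frac14e^{d\delta^2/128}-2$ value and gradient queries in the worst case.*

*Proof.* Let $e$ be a uniformly random unit vector, and let $u_e(x)=\frac12(\langle e,x\rangle-\delta/8)_+^2$. A fixed $x\in\mathcal X$ lies outside the slab $|\langle e,x\rangle|<\delta/8$ with probability at most $\pi=2\exp(-d\delta^2/128)$.

Fix the random seed and run the algorithm on the zero function. Say it makes at most $N$ queries and outputs $\sigma$. Except with probability $(N+2)\pi$, all its queries and at least half the mass of $\sigma$ lie in the slab. In that event it also outputs $\sigma$ on $u_e$. Interpolating toward $e$ with $\lambda=\delta/2$ never lowers $u_e$, and it gains at least $\delta^2/32$ on the slab. The algorithm then fails, so $(N+2)\pi\ge1/2$. ∎

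Taking $\delta=d^{-b}$ with $a<b<1/2$ shows that the factor $d^6$ in Theorem 1 cannot be replaced by $d^a$ for any $a<1/2$.

## 5 Discussion and Future Directions

Interpolation equilibria can be learned exactly one order beyond the accuracy of a local approximation of the utility. The order is $\delta^3$ for smooth games and $\delta^2$ for Lipschitz games. A single explicit modification is enough to move the smooth threshold back to $\delta^2$.

**Dependence on the dimension.** The best power of $d$ in the smooth case lies between $1/2$ and $6$. Our largest loss comes from matching the third moment entry by entry in Lemma 2.

**Other slow contractions.** Our method relies on the fact that repeated interpolation averages many targets. Interpolation toward a strictly contracting affine map, in place of a constant, has a similar effect. We do not know whether that family also gains an order.

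## References

- [Ahu24] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv preprint, 2024.
- [BEL17] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. STOC 2017. arXiv:1607.03084.
- [CDL+24] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. NeurIPS 2024. Full version: arXiv:2403.08171.
- [CDL+25] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria. arXiv:2511.01852.
- [Che75] L. H. Y. Chen. Poisson approximation for dependent trials. Ann. Probab., 1975.
- [Chr14] P. Christiano. Online local learning via semidefinite programming. STOC 2014.
- [DFF+25] C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. STOC 2025.
- [FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA 2005.
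- [GGM08] G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML 2008.
- [GJ03] A. Greenwald, A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. COLT 2003.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
- [Kha96] L. Khachiyan. Rounding of polytopes in the real number model of computation. Math. Oper. Res., 1996.
- [KPP26] A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.
- [Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim., 2001.
- [LeG09] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal., 2009.
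- [LS91] L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim., 1991.
- [MS65] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.
- [RS15] A. Rakhlin, K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. COLT 2015.
- [SFJ26] A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.
- [SL07] G. Stoltz, G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. Games Econ. Behav., 2007.
- [Ste72] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Sixth Berkeley Symposium, 1972.
- [Wel73] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 1973.
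- [ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. arXiv:2502.18605.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Related Work

**Local equilibria.** The closest work is [CDL+24], from which we take the model, the family $\Phi_{\rm int}$ and the quadratic hard instances. Later papers enlarge the modifications that can be handled to first order, to gradient fields [Ahu24], linear maps [ZAT+25], general proximal maps [CDL+25] and exact forms [SFJ26]. In non-concave games these guarantees pass through linearization, and so carry an error of order $L\delta^2$. Kontogiannis, Panageas and Pollatos [KPP26] study the complexity of constrained second-order points and of *pure* local equilibria beyond quadratic accuracy. Our equilibria are correlated, and randomization is central to our algorithm.

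**Improper learning.** Semidefinite relaxations have been used to compete online with benchmarks that are hard to optimize [HKS12, Chr14, RS15]. Daskalakis et al. [DFF+25] run the template of [GGM08] over a superset of the linear modifications, requiring only that the chosen map have a fixed point. We follow the same principle, with an approximately stationary distribution built from relaxed moments.

**Tools.** The stationary law of interpolation and its Gaussian approximation were used in [BEL17] for bandit *convex* optimization, where the targets come from a true distribution. Constraints (K2) and (K3) are of Lasserre [Las01] and Lovász–Schrijver [LS91] type. Identity (2) combines the identities of Stein [Ste72] and Chen [Che75]. The estimates in Step 4 are one-point estimates in the style of [FKM05]. Lemma 1 adapts Khachiyan's rounding procedure [Kha96].

## B Missing Details in Section 3

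### B.1 Proof of Lemma 1

Call a vector $a$ *valid* if $\langle a,y-m\rangle\le1$ for all $y\in\mathcal X$. Valid vectors have norm at most $1/r_0$. We maintain a convex combination $M=\sum_kp_ka_ka_k^\top$ over valid vectors. We start from the standard basis with equal weights, which is valid because $\mathcal X$ has diameter $1$.

Let $z_1,\dots,z_d$ be the principal semi-axes of the ellipsoid $\{z:z^\top Mz\le1/(4d)\}$, and query the $2d$ points $m\pm z_i$. Suppose one of them, $m+z$, lies outside $\mathcal X$. Since $m$ is interior, the separating normal can be scaled to a valid $a$ with $\langle a,z\rangle=1$. Cauchy–Schwarz gives $a^\top M^{-1}a\ge4d$. Replace $M$ by
$$\Big(1-\frac1{2d}\Big)M+\frac1{2d}aa^\top$$
and repeat. Each step multiplies $\det M$ by at least $3(1-\frac1{2d})^d\ge\frac32$. The determinant starts at $d^{-d}$ and never exceeds $r_0^{-2d}$, so the process stops after $O(d\log(2d/r_0))$ steps.

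At termination put $H=4d^2M$. The convex hull of the points $\pm z_i$ contains $\{z:\|z\|_H\le1\}$, which gives item 1.

For item 2, write $h=y-m=\sum_kp_k\langle a_k,h\rangle M^{-1}a_k$. Since $|s|\le2-s$ for all $s\le1$,
$$\|h\|_H\le2d\sum_kp_k\|a_k\|_{M^{-1}}\big(2-\langle a_k,h\rangle\big)=:\ell(y).$$
Finally, $\sum_kp_k\|a_k\|_{M^{-1}}^2=d$, so Cauchy–Schwarz gives $\ell(m)\le4d^{3/2}$. ∎

### B.2 Projecting onto $\mathcal K$

**Separation.** Condition (K1) is explicit, and (K2) consists of $2d+2$ semidefinite constraints. For (K3), fix $\mu$. If $\tilde{\mathbb E}\mu>0$, the condition says that $\tilde{\mathbb E}[\mu y]/\tilde{\mathbb E}\mu\in\mathcal X'$. One oracle call either confirms this or supplies a separating affine function $a$. If $\tilde{\mathbb E}\mu\le0$, it suffices to test $a=1\pm y_j$, since these tests force $\tilde{\mathbb E}\mu=0$ and $\tilde{\mathbb E}[\mu y]=0$.

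**An inscribed ball.** Each coefficient of a polynomial in $\mathcal P$ can be recovered by interpolation from $O(1)$ of its values on $[0,1]\times\mathbb B(0,r/2)$, with weights $O(r^{-3})$. The set $\mathcal K$ contains all these evaluations, so its width in every direction is at least $r^3/\mathrm{poly}(d)$. A convex body in $\mathbb R^N$ of minimum width $w$ contains a ball of radius $w/(N+1)$ about its centroid. Hence $\mathcal K$ contains a ball of radius $r^3/\mathrm{poly}(d)$.

The ellipsoid method [GLS88] therefore finds a point of $\mathcal K$ within distance $1/T$ of the exact projection in $\mathrm{poly}(d,\log(RT/r))$ operations. These errors add at most $\mathrm{poly}(d)B_q\sqrt T$ to the regret of gradient ascent, so (15) still holds.
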